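\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\swapid}{d_{\mathrm{swap}}\hbox{-}\mathrm{ID}}
\newcommand{\spearid}{d_{\mathrm{Spear}}\hbox{-}\mathrm{ID}}
\newcommand{\cvp}{\textsc{GapCVP}}

\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{How Well Can We Compare Two Elections with Few Voters?\\
Lower Bounds from Lattice Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
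We study the approximability of the isomorphic swap and Spearman distances between two elections with $m$ candidates and $n$ voters. Faliszewski et al.\ gave polynomial-time algorithms with ratios $O(m)$ and $O(n!)$, and asked whether a ratio such as $n^{\log n}$ is possible. We show that it is not, unless the closest vector problem in $d$-dimensional lattices can be approximated within a factor of $d^{O(\log d)}$ in quasipolynomial time.

A stronger assumption gives more. Suppose that there is no $\delta<1/2$ for which the closest vector problem can be approximated within $2^{d^\delta}$ in time $2^{d^\delta}$ times a polynomial. Then, for each $\eps>0$, no polynomial-time algorithm achieves ratio $2^{n^{1/5-\eps}}$, and none achieves ratio $m^{1-\eps}$, even for elections with at most $(\log m)^{5+\eps}$ voters. Under an analogous assumption about Ring-LWE, the constant $5$ improves to $4$ in both statements.
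\end{abstract}

\section{Introduction}

Two ordinal elections, each with $m$ candidates and $n$ voters, can be compared by matching their candidates, matching their voters, and adding up the distances between the matched votes. Minimizing over both matchings gives the \emph{isomorphic distances} of Faliszewski, Skowron, Slinko, Sornat, Szufa, and Talmon~\cite{source}. The two main ones, built from the swap and Spearman distances between votes, are NP-hard to compute. We ask how well they can be approximated when there are few voters.

Faliszewski et al.\ give two polynomial-time algorithms, with ratios $O(m)$ and $O(n!)$. They also prove that ratios $m^{1-\eps}$ and $n^{O(1)}$ are impossible unless \textsc{Graph Isomorphism} is in P. For the voters this leaves everything between a polynomial and a factorial, and they ask whether some much smaller ratio, for instance $n^{\log n}$, can be achieved.

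There is a reason to hope so. The Spearman variant is easy once the voters are matched, so the whole difficulty lies in choosing one permutation of $n$ objects. Yet we show that, under assumptions about lattice problems, the best possible ratio is exponential in a power of $n$. The cause is that a permutation of few voters can have a very large order, and the distance between elections can measure how far we have moved along its powers.

\subsection{Motivation}

Isomorphic distances are used to compare and visualize collections of elections~\cite{metrics}. We have two reasons to study them for few voters.

\begin{description}
\item[Few Long Rankings.] In rank aggregation, a small number of sources often rank a huge number of items~\cite{dwork}. Ratio $O(m)$ says little in this case. If $n\le \log m/\log\log m$, then we can try all voter matchings in polynomial time. It is natural to ask if anything is gained when $n$ is only somewhat larger, say, polylogarithmic in $m$.

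\item[Going Beyond Graph Isomorphism.] The known reductions create their gaps by adding dummy candidates. They turn an approximation algorithm with ratio $f(n)$ into an algorithm for \textsc{Graph Isomorphism} whose running time is polynomial in $n$ and $f(n)$. Once $f$ exceeds the quasipolynomial running time of Babai's algorithm~\cite{babai-gi}, this is no longer evidence of hardness. Larger ratios call for a different source problem.
\end{description}

\subsection{Our Contribution}

The following results hold for both distances (see also Table~\ref{tab}).

\begin{enumerate}
\item A polynomial-time $n^{\log n}$-approximation algorithm would let us approximate the closest vector problem (CVP) in every $d$-dimensional lattice within $d^{O(\log d)}$, in quasipolynomial time. This is a conditional negative answer to the question of Faliszewski et al.

\item Known algorithms for CVP reach factor $2^{\tilde O(\sqrt d)}$ in time $2^{\tilde O(\sqrt d)}$. If the exponent $1/2$ cannot be lowered in both places at once (Hypothesis~\ref{hyp:cvp}), then ratio $m^{1-\eps}$ is impossible in polynomial time already for $n\le(\log m)^{5+\eps}$, and so is ratio $2^{n^{1/5-\eps}}$. Under this hypothesis, the $O(m)$-approximation algorithm is essentially optimal even with polylogarithmically many voters, and the best ratio in terms of the voters is $2^{n^{\Theta(1)}}$.

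\item Under a corresponding hypothesis about Ring-LWE (Hypothesis~\ref{hyp:ring}), the bounds improve to $(\log m)^{4+\eps}$ and $2^{n^{1/4-\eps}}$.
\end{enumerate}

All three follow from one unconditional construction (Theorem~\ref{thm:core}). It encodes a system of linear equations over $\beta$-bit integers in two elections, where the number of voters is polynomial in $\beta$ and in the size of the system, and the gap is exponential in $\beta$.

\subsection{Related Work}

The closest work is that of Faliszewski et al.~\cite{source}. As far as we know, their polynomial bound is the strongest published lower bound in terms of the number of voters. Our assumptions are not known to imply theirs or to follow from it. From their proofs we borrow the idea of separating two parts of each vote by a block of dummy candidates.

Representing a linear equation by the set of its solutions goes back to Cai, F\"urer, and Immerman~\cite{cfi}. O'Donnell et al.~\cite{owwz} used such gadgets for approximate graph isomorphism, a problem also studied by Arvind et al.~\cite{arvind} and Grohe et al.~\cite{grohe}. That disjoint cycles of prime lengths form a permutation of very large order is due to Landau~\cite{landau}, and prime cycles have been used in reductions at least since the work of Stockmeyer and Meyer~\cite{sm}. What we add is a way to charge for the \emph{size} of an exponentially large integer stored in such cycles, while using almost no more candidates than the resulting gap.

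Song~\cite{song} recently proved that CVP is NP-hard to approximate within $d^{1/2-\eps}$. For factors above a constant times $\sqrt d$ the problem is in $\mathrm{NP}\cap\mathrm{coNP}$~\cite{ar}, so our hypotheses are not known to follow from $\mathrm{P}\ne\mathrm{NP}$. They are assumptions of the kind made in lattice-based cryptography.

\section{Preliminaries}

Logarithms are binary, and $\|\cdot\|$ is the Euclidean norm. Constants hidden in asymptotic notation may depend on fixed parameters, such as $\eps$.

An election $E=(C,V)$ has a set $C$ of candidates and a set $V$ of voters, each of whom casts a linear order over $C$, called a vote. By $\pos^E_v(c)$ we mean the position of $c$ in the vote of $v$. Let $E=(C,V)$ and $E'=(C',V')$ both have $m$ candidates and $n$ voters. Their isomorphic Spearman distance is
\[
 \spearid(E,E')=\min_{\sigma,\nu}\ \sum_{c\in C}\sum_{v\in V}
 \bigl|\pos^E_v(c)-\pos^{E'}_{\nu(v)}(\sigma(c))\bigr|,
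\]
where $\sigma\colon C\to C'$ and $\nu\colon V\to V'$ range over bijections. For the isomorphic swap distance, $\swapid$, each voter $v$ instead contributes the number of pairs $\{c,c'\}$ whose order in $v$ differs from that of $\sigma(c),\sigma(c')$ in $\nu(v)$. The Diaconis--Graham inequality~\cite{dg} gives (see~\cite{source}):
\begin{equation}\label{eq:dg}
 \swapid(E,E')\le\spearid(E,E')\le 2\cdot\swapid(E,E').
\end{equation}
Whenever we speak of \emph{the two distances}, we mean these two. An $f$-approximation algorithm outputs a number between the distance and $f$ times the distance. It does not need to output matchings, and it may be randomized, with success probability at least $2/3$.

We use the following two lattice problems.

\begin{description}
\item[Closest Vector Problem.] In $\cvp_\gamma$ we are given a nonsingular matrix $B\in\Q^{d\times d}$, a target $t\in\Q^d$, and a rational radius $R>0$, of total bit length $\ell$. We have to accept if $\|Bx-t\|\le R$ for some $x\in\Z^d$, and reject if $\|Bx-t\|>\gamma R$ for all $x\in\Z^d$. We call these yes- and no-instances. For bounded $d$, the problem is solvable in polynomial time.

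\item[Ring-LWE~\cite{lpr}.] Let $d$ be a power of two, let $q\equiv1\pmod{2d}$ be a prime, and let $\chi$ be a distribution over integer polynomials of degree below $d$. We are given $a_1,a_2,b_1,b_2\in\Z_q[X]/(X^d+1)$, where $a_1,a_2$ are uniform and independent. In the \emph{planted} case, $b_i=a_is+e_i$ for a uniform $s$ and $e_1,e_2$ drawn from $\chi$. In the \emph{uniform} case, $b_1,b_2$ are uniform and independent of everything else. An algorithm \emph{solves} the problem if, for all large $d$, its acceptance probabilities in the two cases differ by at least $1/4$. We say that $\chi$ is \emph{narrow} if all coefficients of its samples have absolute value at most $q^{1/4}$.
\end{description}

\begin{hypothesis}\label{hyp:cvp}
There is no $\delta<1/2$ such that a randomized algorithm solves $\cvp_\gamma$ with $\gamma=2^{d^\delta}$ in time $2^{d^\delta}\poly(\ell)$.
\end{hypothesis}

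\begin{hypothesis}\label{hyp:ring}
For each $\delta\in(0,1/2)$ there are moduli $q=2^{\Theta(d^\delta)}$ and narrow distributions $\chi$ for which no randomized algorithm solves Ring-LWE in time $q^{O(1)}$.
\end{hypothesis}

To our knowledge, the best algorithms for both problems in this range use block reduction~\cite{schnorr,gn}, and need time $2^{d^{1-\delta+o(1)}}$. Faster single-exponential algorithms for shortest vectors, such as that of Hhan~\cite{hhan}, do not change this expression. We state our theorems as explicit reductions, so they remain meaningful under weaker hypotheses.

We also use block reduction as a tool. For a basis $b_1,\dots,b_d$, the dual basis $b^\vee_1,\dots,b^\vee_d$ is defined by $\langle b_i^\vee,b_i\rangle=1$ and $\langle b_i^\vee,b_j\rangle=0$ for $j\ne i$. The next result combines slide reduction~\cite{gn} with the reduction of Seysen~\cite{seysen}.

\begin{theorem}[Bennett, Dadush, and Stephens-Davidowitz~\cite{bds}]\label{thm:bds}
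Given a $d$-dimensional lattice, described with $\ell$ bits, and an integer $\beta$ with $\log d\le\beta\le d$, one can compute in time $2^{O(\beta)}\poly(\ell)$ a basis of this lattice such that $\|b_i\|\cdot\|b_i^\vee\|\le d^{O(d/\beta+\log d)}$ for all $i$.
\end{theorem}

\section{Linear Equations and Isomorphic Distances}

In this section we show that two elections with few voters can express whether a linear system has a small integer solution.

\begin{definition}
The \emph{order} $D\ge1$ of an integer linear system $Hz=h$ is the larger of its numbers of equations and unknowns. The system is \emph{$\beta$-bounded} if $D$ and the absolute values of all entries of $H$ and $h$ are at most $2^\beta$. A $\beta$-bounded system is \emph{short} if it has an integer solution with $\|z\|_\infty\le2^\beta$. It is \emph{$\rho$-long} if it has no integer solution with $\|z\|_\infty\le2^{\rho\beta}$.
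\end{definition}

The following example shows how we will measure the size of an unknown.

\begin{example}\label{ex}
Take ten voters $u_{p,r}$, where $p\in\{2,3,5\}$ and $r\in\Z_p$, and fifteen candidates $0,\dots,14$. Candidate $j$ is supported by the three voters $u_{p,\,j\bmod p}$. Rotate each of the three cycles of voters by $z$ steps, where $|z|\le15$. The supporters of $j$ move to the set associated with $j+z$ modulo $30$, so exactly $|z|$ of the fifteen sets of supporters cease to belong to a candidate. If we use all primes up to $P$, then $O(P^2/\log P)$ voters measure $|z|$ over a range of size $2^{\Theta(P)}$.
\end{example}

\begin{theorem}\label{thm:core}
Fix $\eps\in(0,1)$ and let $\rho=\lceil24/\eps\rceil$. There is an algorithm that, given a sufficiently large integer $\beta$ and a $\beta$-bounded system of order $D$ with $\mu$ nonzero coefficients, runs in time $2^{O(\beta)}$ and outputs an integer $Z$ and two elections with $m$ candidates and $n$ voters, where
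\[
 2^\beta\le m\le 2^{O(\beta)}\qquad\text{and}\qquad n=O(\mu\beta+D\beta^2).
\]
If the system is short, then both distances between these elections are at most $Z$. If it is $\rho$-long, then both are greater than $m^{1-\eps}Z$.
\end{theorem}

\begin{proof}
Let $Q$ be the product of all primes up to $P$, where $P$ is the smallest prime for which $Q>2^{(\rho+3)\beta}$. Below, $p$ ranges over these primes. By Chebyshev's estimates, $P=O(\beta)$ and $\sum_p p=O(P^2/\log P)$. For large $\beta$ we thus have $P\ge3$ and $Q\le P\cdot2^{(\rho+3)\beta}\le2^{(\rho+4)\beta}$. We set $L=Q/2$ and $k=2^\beta$.

If $\|z\|_\infty\le2^{\rho\beta}$, then each entry of $Hz-h$ has absolute value at most $2^{(\rho+2)\beta}+2^\beta<Q$. Consequently:
\begin{equation}\label{eq:lift}
 \text{if } Hz\equiv h\!\!\pmod Q \text{ and } \|z\|_\infty\le2^{\rho\beta},\text{ then } Hz=h.
\end{equation}

\paragraph{Splitting the Equations.}
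Let $a=\lfloor\beta/\log P\rfloor$, so that $a\ge1$ and $P^a\le2^\beta$. Consider an equation with right-hand side $h_i$. We divide its nonzero terms into as few groups of size at most $a$ as possible, and call the sums of these groups $g_1,\dots,g_t$ (possibly $t=0$). We introduce auxiliary unknowns $y_0,\dots,y_t$ and replace the equation with
\[
 y_0=0,\qquad y_j-y_{j-1}-g_j=0\quad(1\le j\le t),\qquad y_t=h_i.
\]
Doing so for all equations gives the \emph{split system}. It has $O(D+\mu/a)$ equations and unknowns. Each of its equations involves at most $a+2$ unknowns, one of which has coefficient $1$. Both over $\Z$ and modulo $Q$, the solutions of the original system are exactly the restrictions of the solutions of the split one.

\paragraph{Construction.}
Our two elections, $E$ and $E'$, use the same set $V$ of voter names. For each unknown $x$ of the split system, each prime $p$, and each $r\in\Z_p$, there are two voters, $u_{x,p,r}$ and $u'_{x,p,r}$. For each equation $e$ of the split system there is one voter $v_e$. We partition $V$ into classes. For each $x$ and $p$, the voters $u_{x,p,r}$ form one class and the voters $u'_{x,p,r}$ form another, and each $v_e$ is a class on its own. We number the classes $1,2,\dots$ in any order.

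Next, we form two multisets of subsets of $V$, the \emph{templates} $\calT$ and $\calT'$:
\begin{enumerate}
\item For each voter $v$ from the $j$-th class, both templates contain $j$ copies of $\{v\}$.
\item For all $x$, $p$, and $r$, both templates contain one copy of $\{u_{x,p,r},u'_{x,p,r}\}$ and two copies of $\{u_{x,p,r},u'_{x,p,r+1}\}$.
\item Let $e$ be an equation $\sum_{x\in X}\alpha_xx=\eta$ of the split system, let $p$ be a prime, and let $(r_x)_{x\in X}$ be a tuple over $\Z_p$. We add the set
\[
 \{v_e\}\cup\{u_{x,p,r_x}:x\in X\}
\]
to $\calT$ if $\sum_x\alpha_xr_x\equiv0\pmod p$, and to $\calT'$ if $\sum_x\alpha_xr_x\equiv\eta\pmod p$.
\end{enumerate}
Since each equation has a coefficient equal to $1$, the two congruences in the last item have equally many solutions, so $|\calT|=|\calT'|$.

For each \emph{original} unknown $x$ and each $j\in\Z_Q$, let
\[
 A(x,j)=\{u_{x,p,\,j\bmod p}: p\le P\}.
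\]
By the Chinese remainder theorem, these sets are pairwise distinct. None of them belongs to a template, because a set from a template involves at most one prime.

Each \emph{regular} candidate has a \emph{level} in $\{0,\dots,L-1\}$ and a \emph{support}, which is a subset of $V$. At each level $j$, election $E$ has:
\begin{enumerate}
\item one \emph{template candidate} for each member of $\calT$ (counted with multiplicity), whose support is this member, and
\item one \emph{value candidate} $(x,j)$ for each original unknown $x$, whose support is $A(x,j)$.
\end{enumerate}
Let $b$ be the number of candidates on one level and let $s=bL$. We add $4s$ dummy candidates, so $m=5s$. Each voter $v$ ranks the candidates as follows:
\[
 \text{regular ones with $v$ in the support}\ \succ\ \text{dummies}\ \succ\ \text{other regular ones}.
\]
The dummies are in the same order in all votes. The first and the last part are each sorted by increasing level, with ties broken arbitrarily. Election $E'$ is defined in the same way, with $\calT'$ in place of $\calT$. Finally, we let $Z=12nmkb$.

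\paragraph{Intuition.}
The templates force a good voter matching to rotate the prime cycles by a solution of the system modulo $Q$. The value candidates then charge for the size of this solution, as in Example~\ref{ex}. We sort by levels so that a small rotation leaves almost all candidates close to their positions. Without this, we would need far more dummies to outweigh the cost of reordering the regular candidates, and we would not reach ratio $m^{1-\eps}$.

\paragraph{Size of the Elections.}
We have
\[
 n=O\Bigl(\Bigl(D+\frac{\mu\log P}{\beta}\Bigr)\frac{P^2}{\log P}\Bigr)=O(D\beta^2+\mu\beta).
\]
As $\mu\le D^2\le2^{2\beta}$, for large $\beta$ this gives $n\le2^{3\beta}$. There are at most $n$ classes and at most $n$ equations, so
\[
 D\le n\le b\le n^2+3n+nP^{a+3}+D\le2^{7\beta}.
\]
It follows that $2^\beta\le m=5bQ/2\le2^{(\rho+12)\beta}$, and the elections can be written down in time $2^{O(\beta)}$.

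\paragraph{Voter Matchings That Preserve the Templates.}
Let $z$ assign a residue $z_x\in\Z_Q$ to each unknown of the split system. The \emph{rotation} $\nu_z$ maps $u_{x,p,r}$ to $u_{x,p,r+z_x}$, maps $u'_{x,p,r}$ to $u'_{x,p,r+z_x}$, and fixes each $v_e$. Note that $\nu_z(A(x,j))=A(x,j+z_x)$. We claim that for each permutation $\nu$ of $V$:
\begin{equation}\label{eq:rot}
 \nu(\calT)=\calT'\iff\nu=\nu_z\text{ for a solution $z$ of the split system modulo $Q$.}
\end{equation}
Every rotation preserves the sets of the first two types. If $z$ is a solution, then adding it maps the solutions of each homogeneous congruence bijectively to those of the inhomogeneous one, so $\nu_z(\calT)=\calT'$.

For the other direction, assume that $\nu(\calT)=\calT'$. The multiplicities of the singletons force $\nu$ to preserve each class. Fix $x$ and $p$, and let $f$ and $f'$ be the permutations of $\Z_p$ that $\nu$ induces on the two corresponding classes. The pairs of multiplicity one give $f'(r)=f(r)$, and those of multiplicity two give $f'(r+1)=f(r)+1$. Hence $f(r)=f'(r)=r+f(0)$. By the Chinese remainder theorem, $\nu=\nu_z$ for some $z$. For each $e$ and $p$, the set given by the all-zero tuple is in $\calT$. Its image is in $\calT'$, which means that $z$ satisfies $e$ modulo $p$. This proves~\eqref{eq:rot}.

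\paragraph{Short Systems Give Small Distance.}
Let $z$ be an integer solution with $\|z\|_\infty\le k$. We extend it to the auxiliary unknowns, which may take large values, and use the voter matching $\nu=\nu_z$. The candidate matching $\sigma$ is as follows:
\begin{enumerate}
\item The $i$-th dummy is matched to the $i$-th dummy.
\item Each template candidate with support $A$ is matched to a template candidate on the same level, with support $\nu(A)$. This is possible by~\eqref{eq:rot}.
\item Each value candidate $(x,j)$ with $0\le j+z_x<L$ is matched to $(x,j+z_x)$.
\item At most $Dk$ candidates remain. We call them \emph{exceptional} and match them arbitrarily to the remaining candidates of $E'$.
\end{enumerate}

We give each candidate a \emph{key} in each vote. A regular candidate on level $j$ has key $j$ if it is ranked above the dummies, and key $L+4s+1+j$ otherwise. The $i$-th dummy has key $L+i$. Each vote is sorted by the keys, and at most $b$ candidates share a key.

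Fix a voter $v$. If $c$ is not exceptional, then the key of $c$ in $v$ and the key of $\sigma(c)$ in $\nu(v)$ differ by at most $k$. Thus two nonexceptional candidates whose keys in $v$ differ by more than $2k$ are ordered in the same way in both votes. The number of pairs on which the two votes disagree is therefore at most
\[
 m(4k+1)b+mDk\le6mkb.
\]
Summing over the voters gives $\swapid(E,E')\le Z/2$, and by~\eqref{eq:dg} both distances are at most $Z$.

\paragraph{Long Systems Give Large Distance.}
Assume that the system is $\rho$-long and consider arbitrary matchings $\sigma$ and $\nu$. A regular candidate $c$ of $E$ with support $A$ is \emph{misplaced} unless $\sigma(c)$ is a regular candidate with support $\nu(A)$.

First, we show that each misplaced candidate contributes at least $2s$ to the Spearman sum. A regular candidate has position at most $s$ in the votes from its support, and more than $4s$ in all other votes. If $\sigma(c)$ is regular, then its support differs from $\nu(A)$, so a single voter contributes at least $3s$. Suppose that $\sigma(c)$ is the $i$-th dummy, whose position is always between $i$ and $i+s$. Every support is a nonempty proper subset of $V$ (none contains both $u'_{x,2,0}$ and $u'_{x,2,1}$). So there are two votes in which the positions of $c$ differ by at least $3s$, while the positions of $\sigma(c)$ in the matched votes differ by at most $s$. Together, these two votes contribute at least $2s$.

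Second, we show that at least $2^{\rho\beta}$ candidates are misplaced. There are two cases:
\begin{enumerate}
\item If $\nu(\calT)\ne\calT'$, then, as the templates have equal sizes, some set $A$ has multiplicity $t$ in $\calT$ while $\nu(A)$ has multiplicity at most $t-1$ in $\calT'$. At least $tL$ candidates of $E$ have support $A$. At most $(t-1)L+1$ candidates of $E'$ have support $\nu(A)$, where the last one accounts for a possible value candidate. So at least $L-1\ge2^{\rho\beta}$ candidates are misplaced.

\item If $\nu(\calT)=\calT'$, then by~\eqref{eq:rot} we have $\nu=\nu_z$ for a solution $z$ modulo $Q$. We represent its entries by integers from $(-L,L]$. By~\eqref{eq:lift}, and because the system is $\rho$-long, there is an original unknown $x$ with $|z_x|>2^{\rho\beta}$. For exactly $|z_x|$ levels $j$, the residue of $j+z_x$ modulo $Q$ lies outside $\{0,\dots,L-1\}$. For these levels no candidate of $E'$ has support $A(x,j+z_x)$, so $(x,j)$ is misplaced.
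\end{enumerate}
Altogether, $\spearid(E,E')\ge2s\cdot2^{\rho\beta}$, and by~\eqref{eq:dg} both distances are at least $s\cdot2^{\rho\beta}$. Since $nkb\le2^{11\beta}$ and $\eps\rho\ge24$, for large $\beta$ we get
\[
 \frac{s\cdot2^{\rho\beta}}{Z}=\frac{2^{\rho\beta}}{60nkb}>2^{(\rho-12)\beta}\ge2^{(1-\eps)(\rho+12)\beta}\ge m^{1-\eps}.\qedhere
\]
\end{proof}

\section{Complexity of Approximating Isomorphic Distances}

\begin{table}[t]
\centering
\begin{tabular}{cccl}
\toprule
voters & known ratio~\cite{source} & excluded ratio & assumption\\
\midrule
any & $O(m)$ & $m^{1-\eps}$ & $\textsc{GI}\notin\mathrm{P}$~\cite{source}\\
$n\le(\log m)^{5+\eps}$ & $O(m)$ & $m^{1-\eps}$ & Hypothesis~\ref{hyp:cvp}\\
$n\le(\log m)^{4+\eps}$ & $O(m)$ & $m^{1-\eps}$ & Hypothesis~\ref{hyp:ring}\\
\midrule
any & $O(n!)$ & $n^{O(1)}$ & $\textsc{GI}\notin\mathrm{P}$~\cite{source}\\
any & $O(n!)$ & $n^{\log n}$ & see Corollary~\ref{cor:quasi}\\
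any & $O(n!)$ & $2^{n^{1/5-\eps}}$ & Hypothesis~\ref{hyp:cvp}\\
any & $O(n!)$ & $2^{n^{1/4-\eps}}$ & Hypothesis~\ref{hyp:ring}\\
\bottomrule
\end{tabular}
\caption{\label{tab}Polynomial-time approximability of the two distances. GI stands for \textsc{Graph Isomorphism}, and the rows that mention it concern deterministic algorithms.}
\end{table}

It remains to express lattice problems as $\beta$-bounded systems of small order. These problems involve numbers with more than $\beta$ bits, so we start with the standard device of writing them as digits and carries.

\begin{proposition}\label{pro:digits}
Let $\beta\ge2$ and $w\ge1$ be integers and let $N=2^{w\beta}$. Consider an integer system of order $D_0$, where $5D_0w\le2^{3\beta}$, with $\mu_0$ nonzero coefficients and with all entries of absolute value at most $N^2$. In polynomial time we can construct a $6\beta$-bounded system of order at most $5D_0w$, with $O((\mu_0+D_0)w^2)$ nonzero coefficients, such that:
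\begin{enumerate}
\item if the old system has an integer solution with $\|z\|_\infty\le3N$, then the new one is short, and
\item if the new system has an integer solution with all entries of absolute value at most $K$, then the old one has an integer solution with $\|z\|_\infty\le2KN$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $W=2^\beta$. We substitute $\sum_{l=0}^wW^lz_{i,l}$ for each unknown $z_i$, and refer to the new unknowns as $x_1,x_2,\dots$. Each equation becomes $\sum_j\alpha_jx_j=\eta$, where $|\alpha_j|,|\eta|\le N^3=W^{3w}$. We write $\alpha_j=\sum_{l=0}^{3w}\alpha_{j,l}W^l$ and $\eta=\sum_{l=0}^{3w}\eta_lW^l$, with digits of absolute value below $W$. We replace the equation with
\begin{equation}\label{eq:carry}
 \textstyle\sum_j\alpha_{j,l}x_j+y_l-Wy_{l+1}=\eta_l\qquad(0\le l\le3w),
\end{equation}
where $y_1,\dots,y_{3w}$ are fresh unknowns and $y_0=y_{3w+1}=0$. There are at most $D_0(4w+1)$ unknowns and $D_0(3w+1)$ equations, and the bounds on the size follow.

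Multiplying the $l$-th equation of~\eqref{eq:carry} by $W^l$ and summing recovers the old equation. As $\sum_{l=0}^wW^l\le2N$, this proves the second claim.

For the first claim, note that $3N<W^{w+1}$, so we can represent the solution by digits $x_j$ of absolute value below $W$. Let $\Delta_l=\sum_j\alpha_{j,l}x_j-\eta_l$, so that $\sum_lW^l\Delta_l=0$. Then the numbers $y_{l+1}=W^{-l-1}\sum_{i\le l}W^i\Delta_i$ are integers, they satisfy~\eqref{eq:carry}, and the last of them is zero. Their absolute values are at most $\max_i|\Delta_i|\le D_0(w+1)W^2+W\le2^{6\beta}$.
\end{proof}

\subsection{General Lattices}

Our reduction from CVP is allowed time $2^{O(\beta)}$. We first spend this time on block reduction, which lowers the number of digits and, hence, the number of voters.

\begin{theorem}\label{thm:cvp}
Fix $\eps\in(0,1)$. There are a constant $c_0$ and an algorithm with the following properties. Its input is an instance of $\cvp_\gamma$ of sufficiently large dimension $d$, where $\gamma=2^{c_0\beta}$ for a given integer $\beta$ with $\log d\le\beta\le\sqrt d$. It runs in time $2^{O(\beta)}\poly(\ell)$ and outputs an integer $Z$ and two elections with
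\[
 2^\beta\le m\le2^{O(\beta)}\qquad\text{and}\qquad n=O\bigl(d^4\log^2d\,/\,\beta^3\bigr).
\]
For yes-instances both distances are at most $Z$, and for no-instances both are greater than $m^{1-\eps}Z$.
\end{theorem}

\begin{proof}
Let $\rho=\lceil24/\eps\rceil$ and $c_0=6\rho+3$. We scale the instance so that $R=1$. By Theorem~\ref{thm:bds}, we may assume that the columns of $B$ satisfy $\|b_i\|\cdot\|b_i^\vee\|\le S$ for a known integer $S\ge1$. Since $\beta\le\sqrt d$, we have $\log S=O(d\log d/\beta)$.

\paragraph{Bounding the Basis and the Target.}
We replace each $b_i$ of length below $1/d$ by an integer multiple of it whose length is between $1/d$ and $2/d$. The products $\|b_i\|\cdot\|b_i^\vee\|$ do not change. The new lattice is contained in the old one, and rounding the coefficients shows that each point of the old lattice is within distance $1$ of the new one. Thus in a yes-instance $t$ is now within distance $2$ of the lattice, and in a no-instance its distance still exceeds $\gamma$.

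Next, we subtract a lattice vector from $t$ to ensure that $|\langle b_i^\vee,t\rangle|\le1/2$ for all $i$. If $x\in\Z^d$ satisfies $\|Bx-t\|\le2$, then
\[
 |x_i|=|\langle b_i^\vee,t\rangle+\langle b_i^\vee,Bx-t\rangle|\le\frac12+\frac{2S}{\|b_i\|}.
\]
Hence $|x_i|\le3dS$, and $x_i=0$ whenever $\|b_i\|>4S$. We delete all columns longer than $4S$, which harms neither case. In a yes-instance we now have $\|t\|\le d\cdot3dS\cdot4S+2\le14d^2S^2$. If this inequality fails, we apply Theorem~\ref{thm:core} to the system $0=1$, regarded as $6\beta$-bounded, and stop.

\paragraph{Forming a Linear System.}
Let $w$ be the smallest positive integer for which $N=2^{w\beta}\ge14d^2S^2$. Then $w=O(d\log d/\beta^2)$. We round the entries of $NB$ and $Nt$ to the nearest integers, obtaining $\hat B$ and $\hat t$, and consider the system
\begin{equation}\label{eq:cvp}
 \hat Bx-y=\hat t
\end{equation}
in the unknowns $x$ and $y$. Its order is at most $2d$ and its entries have absolute values at most $N^2$. Each of its solutions satisfies
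\[
 \|y-N(Bx-t)\|_\infty\le(\|x\|_1+1)/2.
\]
In a yes-instance, the vector $x$ considered above has $\|x\|_1\le3d^2S$, so it gives a solution with $\|(x,y)\|_\infty\le3N$. Conversely, if $g\ge1$ and there is a solution with $\|(x,y)\|_\infty\le gN$, then $\|Bx-t\|_\infty\le g+(dg+1)/2\le2dg$, and so $\|Bx-t\|\le2d^2g$.

\paragraph{Forming the Elections.}
For large $d$ we have $10dw\le d^3\le2^{3\beta}$, so we can apply Proposition~\ref{pro:digits} to~\eqref{eq:cvp}. We get a $6\beta$-bounded system of order $D=O(d^2\log d/\beta^2)$, which is short for yes-instances. If it is not $\rho$-long, then it has a solution bounded by $K=2^{6\rho\beta}$. Taking $g=2K$, we find a lattice point whose distance from $t$ is at most $4d^2K\le2^{(6\rho+3)\beta}=\gamma$. Thus the system is $\rho$-long for no-instances.

Finally, we apply Theorem~\ref{thm:core} with $6\beta$ in place of $\beta$. The number of voters is $O(D^2\beta+D\beta^2)=O(d^4\log^2d/\beta^3+d^2\log d)$, and the first term dominates because $\beta\le\sqrt d$.
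\end{proof}

A polylogarithmic $\beta$ gives our answer to the question of Faliszewski et al., which is the case $\alpha=2$ below.

\begin{corollary}\label{cor:quasi}
Fix $\alpha\ge2$. If one of the two distances has a polynomial-time $2^{(\log n)^\alpha}$-approximation algorithm, then $\cvp_\gamma$ with some $\gamma=2^{O((\log d)^\alpha)}$ can be solved in time $2^{O((\log d)^\alpha)}\poly(\ell)$. If the approximation algorithm runs in quasipolynomial time, then the same $\cvp_\gamma$ problem can be solved in quasipolynomial time.
\end{corollary}

\begin{proof}
We use Theorem~\ref{thm:cvp} with $\eps=1/2$ and $\beta=\lceil2(4\log d)^\alpha\rceil$. For large $d$ we have $n\le d^4$, so the approximation ratio is at most $2^{\beta/2}\le\sqrt m$. The algorithm thus returns at most $\sqrt mZ$ for yes-instances and more than $\sqrt mZ$ for no-instances. Its input has size $2^{O(\beta)}$, which gives both running times.
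\end{proof}

Taking $\beta$ to be a power of $d$ gives hardness for very few voters.

\begin{corollary}\label{cor:few}
Fix $\eps\in(0,1)$, $\kappa>5$, and $\delta>4/(\kappa+3)$. Suppose that one of the two distances has a polynomial-time $m^{1-\eps}$-approximation algorithm for elections with $n\le(\log m)^\kappa$. Then $\cvp_\gamma$ with $\gamma=2^{d^\delta}$ can be solved in time $2^{d^\delta}\poly(\ell)$. In particular, Hypothesis~\ref{hyp:cvp} fails.
\end{corollary}

\begin{proof}
As $4/(\kappa+3)<1/2$, we can choose $\delta'$ with $4/(\kappa+3)<\delta'<\min(\delta,1/2)$. We use Theorem~\ref{thm:cvp} with $\beta=\lceil d^{\delta'}\rceil$. Since $4-3\delta'<\kappa\delta'$, for large $d$ we have
\[
 n=O(d^{4-3\delta'}\log^2d)\le\beta^\kappa\le(\log m)^\kappa.
\]
The algorithm therefore applies, and it separates the two cases. Moreover, $2^{O(\beta)}\le2^{d^\delta}$ for large $d$, which bounds both the gap and the running time. For the last claim, take $\delta<1/2$.
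\end{proof}

\subsection{Ring-LWE}

In the preceding reduction most voters are spent on splitting dense equations. For Ring-LWE, the fast Fourier transform provides a sparse system.

\begin{theorem}\label{thm:ring}
Fix $\eps\in(0,1)$, $\kappa>4$, and $\delta$ with $1/(\kappa-2)<\delta<1/2$. Suppose that one of the two distances has a polynomial-time $m^{1-\eps}$-approximation algorithm for elections with $n\le(\log m)^\kappa$. Then Ring-LWE can be solved in time $q^{O(1)}$ for all moduli $q=2^{\Theta(d^\delta)}$ and all narrow distributions $\chi$. In particular, Hypothesis~\ref{hyp:ring} fails.
\end{theorem}

\begin{proof}
Let $\rho=\lceil24/\eps\rceil$ and $\beta=\lfloor\log q/(48\rho)\rfloor$, so that $K=2^{6\rho\beta}\le q^{1/8}$. Let $w$ be the smallest positive integer with $N=2^{w\beta}\ge q$, and note that $w=O(1)$.

\paragraph{Construction.}
We find, by exhaustive search, an element $\zeta$ of order $2d$ modulo $q$. Evaluation at $\zeta,\zeta^3,\dots,\zeta^{2d-1}$ is a ring isomorphism $f\mapsto\hat f$ from $\Z_q[X]/(X^d+1)$ to $\Z_q^d$. The fast Fourier transform computes it in $O(d\log d)$ steps of the form $y\equiv x+\alpha x'\pmod q$, where $\alpha\in[0,q)$ is a constant.

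Our unknowns are the coefficients of $e_1$ and $e_2$, the values produced by the steps that compute $\hat e_1$ and $\hat e_2$, and the entries of $\hat s$. We write a congruence for each step, as well as the $2d$ congruences $\hat a_{i,j}\hat s_j+\hat e_{i,j}\equiv\hat b_{i,j}$. We turn each congruence into an integer equation by adding $q$ times a fresh unknown. Finally, let $\lambda=\lfloor N/\lfloor q^{1/4}\rfloor\rfloor$. For each coefficient $x$ of $e_1$ or $e_2$ we add a fresh unknown $x^*$ and the equation $x^*=\lambda x$.

This system has order $O(d\log d)$, each equation involves at most four unknowns, and all entries have absolute values at most $N$. For large $d$, Proposition~\ref{pro:digits} turns it into a $6\beta$-bounded system with $D,\mu=O(d\log d)$. We apply Theorem~\ref{thm:core} to the result, and obtain elections with $2^\beta\le m\le q^{O(1)}$ and $n=O(d^{1+2\delta}\log d)$. Since $1+2\delta<\kappa\delta$ and $\beta=\Theta(d^\delta)$, for large $d$ we have $n\le(\log m)^\kappa$.

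\paragraph{The Planted Case.}
We use the true errors and represent all residues by integers from $[0,q)$. The unknowns multiplied by $q$ then have absolute values at most $q+2\le3N$, and $|x^*|\le N$ because $\chi$ is narrow. Hence the $6\beta$-bounded system is short.

\paragraph{The Uniform Case.}
If the $6\beta$-bounded system is not $\rho$-long, then our initial system has a solution bounded by $2KN$. As $\lambda\ge N/(2q^{1/4})$, in this solution all coefficients of $e_1$ and $e_2$ have absolute values at most $2KN/\lambda\le4q^{3/8}$. Also, $b_i=a_is+e_i$ for some $s$. For fixed $a_1$ and $a_2$, the fraction of pairs $(b_1,b_2)$ of this form is at most
\[
 q^d\,(9q^{3/8})^{2d}\,/\,q^{2d}=(81\,q^{-1/4})^d=o(1).
\]
So the system is $\rho$-long with probability $1-o(1)$.

We accept if the approximation algorithm returns at most $m^{1-\eps}Z$. This happens with probability at least $2/3$ in the planted case and at most $1/3+o(1)$ in the uniform one.
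\end{proof}

We can now state our bounds in terms of the voters alone.

\begin{corollary}\label{cor:voters}
Under Hypothesis~\ref{hyp:cvp}, neither distance has a polynomial-time $2^{n^\alpha}$-approximation algorithm for any $\alpha<1/5$. Under Hypothesis~\ref{hyp:ring}, the same holds for every $\alpha<1/4$.
\end{corollary}

\begin{proof}
We may assume that $\alpha>0$. Choose $\kappa<1/\alpha$ with $\kappa>5$ in the first case and $\kappa>4$ in the second. If $n\le(\log m)^\kappa$, then $2^{n^\alpha}\le2^{(\log m)^{\alpha\kappa}}$, which is at most $\sqrt m$ once $m$ exceeds a constant. The remaining elections with $n\le(\log m)^\kappa$ have bounded size, so we compute their distances exactly. We obtain a $\sqrt m$-approximation algorithm for this class of elections, and apply Corollary~\ref{cor:few} or Theorem~\ref{thm:ring}.
\end{proof}

\section{Conclusions}

We have shown that approximating the isomorphic swap and Spearman distances with few voters is as hard as approximating lattice problems within very large factors. Under Hypothesis~\ref{hyp:cvp}, ratio $O(m)$ cannot be improved to $m^{1-\eps}$ even for polylogarithmically many voters, and ratio $O(n!)$ cannot be improved to $2^{n^{o(1)}}$.

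We have not found the exact exponent. Let $\alpha^*$ be the infimum of those $\alpha$ for which ratio $O(2^{n^\alpha})$ is achievable in polynomial time. The algorithm of Faliszewski et al.\ gives $\alpha^*\le1$, whereas our two hypotheses give $\alpha^*\ge1/5$ and $\alpha^*\ge1/4$, respectively. Going beyond $1/4$ seems to need a new idea: we spend nearly $\beta^2$ voters on each unknown, and block reduction can handle nearly $\beta^2$ unknowns in the time available. It would be interesting to reach $1/4$ from general lattices, and to find a polynomial-time algorithm with ratio $2^{O(n)}$.

\begin{thebibliography}{99}

\bibitem{ar} D.~Aharonov and O.~Regev. Lattice problems in $\mathrm{NP}\cap\mathrm{coNP}$. \emph{Journal of the ACM}, 52(5):749--765, 2005.

\bibitem{arvind} V.~Arvind, J.~K\"obler, S.~Kuhnert, and Y.~Vasudev. Approximate graph isomorphism. In \emph{Proceedings of MFCS-2012}, pages 100--111, 2012.

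\bibitem{babai-gi} L.~Babai. Graph isomorphism in quasipolynomial time. In \emph{Proceedings of STOC-2016}, pages 684--697, 2016.

\bibitem{bds} H.~Bennett, D.~Dadush, and N.~Stephens-Davidowitz. On the lattice distortion problem. In \emph{Proceedings of ESA-2016}, 2016.

\bibitem{metrics} N.~Boehmer, P.~Faliszewski, R.~Niedermeier, S.~Szufa, and T.~W\k{a}s. Understanding distance measures among elections. In \emph{Proceedings of IJCAI-2022}, pages 102--108, 2022.

\bibitem{cfi} J.-Y.~Cai, M.~F\"urer, and N.~Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12(4):389--410, 1992.

\bibitem{dg} P.~Diaconis and R.~Graham. Spearman's footrule as a measure of disarray. \emph{Journal of the Royal Statistical Society, Series B}, 39(2):262--268, 1977.

\bibitem{dwork} C.~Dwork, R.~Kumar, M.~Naor, and D.~Sivakumar. Rank aggregation methods for the Web. In \emph{Proceedings of WWW-2001}, pages 613--622, 2001.

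\bibitem{source} P.~Faliszewski, P.~Skowron, A.~Slinko, K.~Sornat, S.~Szufa, and N.~Talmon. How similar are two elections? arXiv:2601.19716, 2026. Early version in \emph{Proceedings of AAAI-2019}.

\bibitem{gn} N.~Gama and P.~Nguyen. Finding short lattice vectors within Mordell's inequality. In \emph{Proceedings of STOC-2008}, pages 207--216, 2008.

\bibitem{grohe} M.~Grohe, G.~Rattan, and G.~Woeginger. Graph similarity and approximate isomorphism. In \emph{Proceedings of MFCS-2018}, pages 20:1--20:16, 2018.

\bibitem{hhan} M.~Hhan. Finding a shortest vector and more in $2^{n/2+o(n)}$ time using $q$-ary coset difference tree. arXiv:2609.02764, 2026.

\bibitem{landau} E.~Landau. \"Uber die Maximalordnung der Permutationen gegebenen Grades. \emph{Archiv der Mathematik und Physik}, 5:92--103, 1903.

\bibitem{lpr} V.~Lyubashevsky, C.~Peikert, and O.~Regev. On ideal lattices and learning with errors over rings. \emph{Journal of the ACM}, 60(6), Article 43, 2013.

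\bibitem{owwz} R.~O'Donnell, J.~Wright, C.~Wu, and Y.~Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. In \emph{Proceedings of SODA-2014}, pages 1659--1677, 2014.

\bibitem{schnorr} C.~Schnorr. A hierarchy of polynomial time lattice basis reduction algorithms. \emph{Theoretical Computer Science}, 53:201--224, 1987.

\bibitem{seysen} M.~Seysen. Simultaneous reduction of a lattice basis and its reciprocal basis. \emph{Combinatorica}, 13(3):363--376, 1993.

\bibitem{song} Z.~Song. Hardness of Euclidean closest vector within $n^{1/2-\epsilon}$ and binary nearest codeword within $n^{1-\epsilon}$. Cryptology ePrint Archive, Paper 2026/1655, 2026.

\bibitem{sm} L.~Stockmeyer and A.~Meyer. Word problems requiring exponential time. In \emph{Proceedings of STOC-1973}, pages 1--9, 1973.

\end{thebibliography}

\end{document}
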